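\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Cube-root fluctuations in a balanced neural field]{Cube-root spike count
fluctuations and spatial correlation in a balanced stochastic neural field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a version of the integrate-and-fire neural field of Li and Xu in which
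kicks have unit size and their recipients are drawn with replacement. The
threshold $M$ tends to infinity in the balanced scaling: a spike has order $M^2$
targets, and a population has order $N$ neurons, where $N\ge M^2$ grows at most
polynomially in $M$. We assume that the linear balance equations have an
admissible solution, and we start from the corresponding asynchronous state. If
the spectrum of an explicit matrix lies within angle $\pi/4$ of the negative
axis, this state persists for a stretched exponential time. During this time,
population spike counts in a window of fixed length obey a central limit theorem
with variance of order $NM^{-2/3}$. In a densely connected network they
therefore fluctuate by $N^{1/3}$ instead of $N^{1/2}$. The limiting covariance
is explicit and does not depend on the window. An eigenvalue outside the closed
sector destroys the state in a vanishing time. On a homogeneous ring with
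dominant excitatory-inhibitory feedback, where inhibition is more local than
excitation, the spectral condition is an explicit bound
$\tau_I/\tau_E<\vartheta_c$ on the ratio of synaptic delays. The limiting
correlation then decays exponentially with distance, and on the infinite ring
its range diverges like $(\vartheta_c-\tau_I/\tau_E)^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field models of the cortex predict firing rates, but they do not say how
the spike counts of different populations vary together. For that one has to go
back to a finite network of spiking neurons. Li and Xu \cite{LX}, extending
\cite{LCY}, proposed such a network: an array of densely connected populations
of Markovian integrate-and-fire neurons. They proved that its spike count
correlations are well defined, and then studied them numerically. In their
simulations the degree of synchrony is very sensitive to the synaptic delays
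$\tau_E$ and $\tau_I$, the correlation falls quickly with distance, and it falls
most slowly in the most synchronous network. They asked what produces this
correlation and how far it can reach.

In those simulations a site has $400$ neurons, connection probabilities are of
order one, and a kick covers about $1/\sqrt{400}$ of the distance to threshold.
This suggests the balanced scaling of van Vreeswijk and Sompolinsky \cite{vVS}.
Renart et al.\ \cite{Ren} predicted that a dense network in this scaling has
pairwise correlations of order $1/N$. The role of inhibitory feedback and of
spatial structure has since been analyzed by non-rigorous methods
\cite{THED,Ros,DVH}. The closest rigorous results that we know are the laws of
large numbers of MacLaurin and Vilanova \cite{MV1,MV2}, which hold on bounded
time intervals for Lipschitz firing intensities or smooth interactions. See also
\cite{QT} for a strong coupling limit of a mean-field equation, and
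\cite{ELL,PRS} for Hawkes processes. Mean-field limits with a hard threshold are
known for couplings of order $1/N$ \cite{DIRT}. None of these works gives the
fluctuations of a balanced network with a hard threshold.

This paper has two aims. The first is to control the finite network in this
scaling. We use unit kicks whose recipients are drawn with replacement, and we
assume that the balance equations have an admissible solution. Under an explicit
spectral condition, a network started in the asynchronous state stays there for
a stretched exponential time (Theorem \ref{rate}). This gives the firing rates
accurately enough to identify the error of the two mean-field approximations in
\cite{LX}. The spectral condition is sharp, apart from its boundary case
(Theorem \ref{unstable}).

The second and main aim is to find the joint law of the spike counts in this
state. Theorem \ref{clt} shows that it is asymptotically Gaussian on an
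anomalous scale, which is $N^{1/3}$ for dense populations of $N$ neurons. The
covariance is given by one explicit integral. It follows that two neurons of the
same population have correlation $-1/N$ to leading order (Corollary
\ref{pair}). It also follows that the correlation coefficient between two sites
has a limit that does not depend on the counting window. We bound its decay in
Theorem \ref{decay}. On a homogeneous ring we compute the critical delay ratio,
and the correlation length as this ratio is approached (Theorem \ref{ring}).

The exponent has a simple explanation. The rate of a population of noisy
threshold neurons responds to an input of high frequency $\omega$ like
$(i\omega)^{-1/2}$, as found by Brunel and Hakim \cite{BH}. The synapse
contributes $(i\omega)^{-1}$. With threshold $M$, the gain of the feedback loop
is thus $M(i\omega)^{-3/2}$. Feedback cancels every fluctuation slower than
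$M^{-2/3}$, and a spike count keeps only the Poisson noise of two intervals of
this length at the ends of its window. The phase $3\pi/4$ of the gain gives the
spectral condition. Phase arguments of this kind are standard in formal
stability analyses \cite{BW,PR}. The work here is to control the nonlinear
stochastic network while the gain diverges. We pass to cumulative voltage
distributions, which evolve by the Siegmund dual \cite{Sie} of the voltage
chain. A hitting time formula shows that the response function has no zeros in
the right half plane. The nonlinear term is then small in a H\"older norm of
exponent $1/2$.

Section 2 describes the model and its scaling. Section 3 states the results on
rates and fluctuations and collects standard tools. Section 4 analyzes the
linear response. Firing rates are treated in Section 5, spike count fluctuations
in Section 6, and spatial correlation in Section 7. Section 8 concludes, and
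Appendix A contains the estimates for a Green function.

\section{Stochastic model of strongly interacting neural populations}

\subsection{Model description}
Fix a finite set of populations, indexed by $a,b$, each of type $E$ or $I$. In
the array of \cite{LX}, a population consists of the neurons of one type at one
site. The geometry is not used before Section 7. Population $a$ has $N_a$
neurons, with potentials in $\{-M_r,\dots,M-1\}\cup\{\cR\}$. All clocks and
choices in the following rules are independent.
\begin{itemize}
\item An excitatory kick raises the potential by $1$. An inhibitory kick lowers
it by $1$, unless it equals $-M_r$. Kicks have no effect in the refractory state
$\cR$.
\item A neuron that reaches $M$ spikes and moves to $\cR$. It jumps from $\cR$
to $0$ at rate $1/\tau_\cR$.
\item Each neuron of $a$ receives external excitatory kicks at rate $M^2\ell_a$.
\item For every $a$, a spike in $b$ adds a $\mathrm{Binomial}(N_a,P_{ab})$
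number of kicks to a pool of $H_{ab}$ pending kicks. These kicks have the type
of $b$. Each takes effect at rate $1/\tau_b$, on a uniformly chosen neuron of
$a$. Here $\tau_b$ is $\tau_E$ or $\tau_I$, according to the type of $b$.
\item A potential $V\ne\cR$ moves one step towards $0$ at rate $g|V|$, where
$g\ge0$.
\end{itemize}
For $g=0$ this is the model of \cite[Section 2]{LX} with unit kick sizes and one
change. There the recipients of a spike are distinct neurons, and here they are
drawn with replacement. Pooled kicks were used for model reduction in
\cite{CWTX}. We allow $g>0$ in order to include leaky neurons.

\subsection{The balanced scaling}
Fix $g$, positive numbers $\tau_E,\tau_I,\tau_\cR,\ell_a,n_a,v_r$, an exponent
$k_0\ge2$, and a matrix $W=(w_{ab})$. We require $w_{ab}\ge0$ if $b$ is
excitatory and $w_{ab}\le0$ if $b$ is inhibitory. Let $M\to\infty$ with
\[
M^2\le N\le M^{k_0},\qquad \frac{N_a}{N}\to n_a,\qquad
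P_{ab}=\frac{M^2|w_{ab}|}{N_b}\le1,\qquad M_r=\lceil v_rM\rceil .
\]
The \emph{dense} case is $N=M^2$. Throughout the paper we assume:
\begin{itemize}
\item[\textbf{(Bal)}] $W$ is invertible, and $r=-W^{-1}\ell$ satisfies
$0<r_a<1/\tau_\cR$ for all $a$.
\end{itemize}
Put $\cT=\diag(\tau_a)$ and
\begin{equation}\label{B}
d_a=\ell_a+\sum_{b\text{ of type }E}w_{ab}r_b=\sum_{b\text{ of type }I}|w_{ab}|r_b,
\qquad B=\diag\Big(\frac{r_a}{\sqrt{d_a}}\Big)\,W\,\cT^{-1}.
\end{equation}
The matrix $B$ is invertible. We distinguish two cases.
\begin{itemize}
\item[\textbf{(St)}] Every eigenvalue $\lambda$ of $B$ has $|\arg(-\lambda)|<\pi/4$.
\item[\textbf{(Un)}] Some eigenvalue $\lambda$ of $B$ has $|\arg(-\lambda)|>\pi/4$.
\end{itemize}
Constants $C,c>0$ depend only on the fixed parameters, and $M$ is always large.

\subsection{The asynchronous state}
Describe a non-refractory neuron by its distance $y=M-V\in\{1,\dots,D\}$ to
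threshold, where $D=M+M_r$. For a vector $\mu$ in a bounded set, let
$f=r+W^{-1}\mu/M$. If all populations fired at the constant rates $f$, a neuron
of $a$ would step from $y$ to $y-1$ and to $y+1$ at the respective rates
\[
\alpha(y)=M^2\Big(\ell_a+\sum_{b\text{ of type }E}w_{ab}f_b\Big)+g(y-M)_+,\qquad
\beta(y)=M^2\sum_{b\text{ of type }I}|w_{ab}|f_b+g(M-y)_+ ,
\]
with the step from $D$ to $D+1$ suppressed. Both rates are $d_aM^2+O(M)$. Let
$\pi=\pi_a$ be the invariant law of this single neuron, with $\pi(0)=0$, and let
$F_a$ be its firing rate. Then $\pi(\cR)=\tau_\cR F_a$ and
\begin{equation}\label{flux}
\alpha(y+1)\pi(y+1)-\beta(y)\pi(y)=F_a\,\chi(y),\qquad 0\le y<D,
\end{equation}
where $\chi(y)=\mathbf 1_{\{y<M\}}$. Hence
\[
\pi(y)=F_a\sum_{i=1}^{y\wedge M}\frac1{\alpha(i)}\prod_{i'=i}^{y-1}\frac{\beta(i')}{\alpha(i'+1)} .
\]
Each factor of the product is $1-(\mu_a-g(1-i'/M))/(d_aM)+O(M^{-2})$. By
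Riemann summation, $1/F_a\to\tau_\cR+\Theta_a(\mu_a)$ locally uniformly in
$\mu$, where
\[
\Theta_a(\mu)=\frac1{d_a}\int_0^1\int_{-v_r}^{v}
\exp\Big(-\frac1{d_a}\int_{v'}^v(\mu-gu)\,du\Big)\,dv'\,dv .
\]
This function decreases strictly from $\infty$ to $0$. So there is a unique
$\mu^*_a$ with $\tau_\cR+\Theta_a(\mu_a^*)=1/r_a$. Apply the Poincar\'e--Miranda
theorem to $(1/F_a-1/f_a)_a$ on small cubes centered at $\mu^*$. It gives a
choice $\mu=\mu(M)\to\mu^*$ for which $F_a=f_a$ for all $a$. We fix this choice.
Then
\begin{equation}\label{pi}
f=r+\frac{W^{-1}\mu^*}{M}+o\Big(\frac1M\Big),\qquad
\frac{cy}{M^2}\le\pi(y)\le\frac{Cy}{M^2},\qquad
|\pi(y+1)-\pi(y)|\le\frac{C}{M^2}.
\end{equation}
The network is always started from the \emph{asynchronous state}: the neurons
are independent with laws $\pi_a$, and
$H_{ab}(0)=\lfloor N_a\tau_bM^2|w_{ab}|f_b\rfloor$.

\section{Main results and preliminaries}

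\subsection{Statement of results}
Let $S_a(t)$ be the number of spikes of population $a$ in $[0,t]$. Put
$\varepsilon=1/100$ and $t_M=\exp(M^\varepsilon)$.

\begin{thm}\label{rate}
Assume \textup{(Bal)} and \textup{(St)}. With probability at least
$1-\exp(-M^\varepsilon)$, for all $a$ and all $0\le t'<t\le t_M$,
\[
\Big|\frac{S_a(t)-S_a(t')}{N_a}-f_a(t-t')\Big|
\le\frac{M^{4\varepsilon}}{\sqrt N}\Big(M^{-1/3}+\frac{t-t'}{M}\Big).
\]
\end{thm}

The next theorem is the main result. Powers are taken on the principal branch.

\begin{thm}\label{clt}
Assume \textup{(Bal)} and \textup{(St)}. Fix $T>0$, and let $t=t(M)$ satisfy
$1\le t\le t_M-T$. Then the vector with entries
\[
Y_a=N^{1/2}M^{1/3}\Big(\frac{S_a(t+T)-S_a(t)}{N_a}-f_aT\Big)
\]
converges in law, and with all moments, to a centered Gaussian vector with
covariance
\begin{equation}\label{Sigma}
\Sigma=\frac1\pi\int_{\mathbb R}|\omega|\,R(\omega)\diag\Big(\frac{r_a}{n_a}\Big)R(\omega)^*\,d\omega,
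\qquad R(\omega)=\big((i\omega)^{3/2}-B\big)^{-1}.
\end{equation}
\end{thm}

The matrix $\Sigma$ is real and positive definite. It does not depend on $T$,
$g$, $v_r$ or $\tau_\cR$. The counts of $a$ and $b$ have covariance
$(n_an_b\Sigma_{ab}+o(1))NM^{-2/3}$, and in the dense case $NM^{-2/3}=N^{2/3}$.
For example, a single inhibitory population has $B=-\sqrt\ell/\tau_I$, so (St)
always holds. If it has $N=M^2$ neurons, then evaluating \eqref{Sigma} gives
\[
\operatorname{Var}\big(S(t+T)-S(t)\big)\sim\frac{8r}{3\sqrt3}\Big(\frac{\tau_I^2}{\ell}\Big)^{1/3}N^{2/3}.
\]

\begin{cor}\label{pair}
In the setting of Theorem \ref{clt}, consider the spike counts of two distinct
neurons in $(t,t+T]$. Their correlation coefficient is $-(1+O(M^{-2/3}))/N_a$ if
both belong to population $a$. It is $O(M^{-2/3}/N)$ if they belong to different
populations.
\end{cor}

\begin{thm}\label{unstable}
Assume \textup{(Bal)} and \textup{(Un)}. There are $A,\delta>0$ such that, with
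probability tending to one,
\[
\max_a\ \sup_{t\le AM^{-2/3}\log M}\Big|\frac{S_a(t)}{N_a}-f_at\Big|\ge\delta M^{-2/3}.
\]
\end{thm}

Thus a dense network under (Un) gains or loses order $N^{2/3}$ spikes within
time $O(N^{-1/3}\log N)$. Under (St), the deviation over that time is
$O(N^{1/3+2\varepsilon})$.

\subsection{Probabilistic and analytic preliminaries}
Martingales start at $0$, and $\jp{X}$ is the predictable bracket of a
martingale $X$. We use Freedman's inequality \cite{DZ} and the martingale
central limit theorem \cite[Chapter VIII]{JS} in the following forms.

\begin{thm}\label{mart}
\textup{(a)} If the jumps of a martingale $X$ are bounded by $J$, then for
$\lambda,v>0$,
\[
\mathbb P\big[\,|X_t|\ge\lambda\sqrt v+\lambda^2J,\ \jp{X}_t\le v\,\big]\le2e^{-\lambda^2/2}.
\]
\textup{(b)} Suppose that the jumps of martingales $X^M$ are bounded by
constants $J_M\to0$, and that their terminal brackets tend to a constant $v$ in
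probability. Then their terminal values converge in law to $\mathcal N(0,v)$.
\end{thm}

A hat denotes the Laplace transform, and $*$ denotes convolution on
$[0,\infty)$. For complex $s$ and $0<c<1$, write $\jp{s}=1+|s|$ and
\[
\Omega_c=\{s:\ \re s\ge-c(1+|\im s|)\}.
\]

\begin{lem}\label{inv}
Let $\Phi$ be a rational function with values in a finite-dimensional normed
space, bounded at infinity, so that $\Phi=\Phi(\infty)+\hat F$. Suppose that
$\|\Phi(s)\|\le\sum_iA_i\jp{s}^{\gamma_i}$ on $\Omega_c$, where the sum is
finite. Then
\[
\|F(t)\|\le Ce^{-ct/2}\sum_iA_it^{-\gamma_i-1},\qquad t>0,
\]
with $C$ depending only on $c$ and the $\gamma_i$.
\end{lem}

\begin{proof}
$F(t)$ is the sum of the residues of $e^{st}\Phi(s)$. For $t\ge1$, integrate
along $\partial\Omega_c$. For $t<1$, integrate along $2/t+\partial\Omega_c$. On
this contour $\jp{s}\asymp1/t+|\im s|$ and $|e^{st}|\le Ce^{-ct|\im s|}$.
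\end{proof}

We will use the scales
\[
t_*=M^{-2/3},\qquad\eta=N^{-1/2}\le M^{-1},\qquad\eta_*=\eta\,t_*^{1/2},\qquad\Lambda=M^{3\varepsilon}.
\]

\section{Linear response of the network}

\subsection{One population}
Fix a population and drop its index. For a function $\phi$ on
$\{0,\dots,D-1\}$, set $\phi(D)=0$, $\nabla\phi(0)=0$, and
$\nabla\phi(y)=\phi(y)-\phi(y-1)$ for $y\ge1$. Define
\[
\cL\phi(y)=\alpha(y+1)\nabla\phi(y+1)-\beta(y)\nabla\phi(y),\qquad0\le y<D .
\]
This operator generates a walk that is reflected at $0$ and killed at $D$. Let
$p_t(y,y')$ and $G_s(y,y')$ be the kernels of $e^{t\cL}$ and $(s-\cL)^{-1}$. For
a kernel $A$, extended by zero in $y'$, put
$\partial A(y,y')=A(y,y')-A(y,y'-1)$ for $0\le y'\le D$. Define
\[
\|A\|_s=\max_y\sum_{y'}(1+\sigma|y-y'|)^2|A(y,y')|,\qquad
\sigma=\min\{1,\jp{s}^{1/2}/M\}.
\]
This norm is submultiplicative. Finally let $U_s(y)=1-s\sum_{y'<y}G_s(0,y')$.
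Applying $G_s(s-\cL)=I$ to the indicator of $[0,y)$ gives
\begin{equation}\label{U}
U_s(y)=\alpha(y)G_s(0,y-1)-\beta(y)G_s(0,y),\qquad1\le y\le D .
\end{equation}
The following lemma is proved in Appendix A.

\begin{lem}\label{green}
There is $c>0$ such that the following hold for $s\in\Omega_c$.
\begin{itemize}
\item[(a)] $\|G_s\|_s\le C\jp{s}^{-1}$ and $\|\partial G_s\|_s\le CM^{-1}\jp{s}^{-1/2}$.
\item[(b)] $|U_s(D)|\le C\jp{s}^{-1}$ and $|U_s(M)|\le C(M\sigma)^{-2}$.
\item[(c)] If $|s|\to\infty$ and $|s|/M^2\to0$, then
$M\sqrt{ds}\,G_s(0,y)-e^{-y\sqrt{s/d}/M}\to0$ uniformly in $y$.
\end{itemize}
\end{lem}

Part (a) and Lemma \ref{inv} give, uniformly in $y$ and for $i=0,1$,
\begin{align}
\sum_{y'}\Big|\frac{d^i}{dt^i}p_t(y,y')\Big|&\le Ct^{-i}e^{-ct},&
\sum_{y'}\Big|\frac{d^i}{dt^i}\partial p_t(y,y')\Big|&\le\frac{Ce^{-ct}}{Mt^{i+1/2}},\label{heat}\\
\sum_{y'}|y-y'|\,p_t(y,y')&\le C(1+M\sqrt t),&
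\sum_{y'}|y-y'|\,|\partial p_t(y,y')|&\le C\Big(1+\frac1{M\sqrt t}\Big).\label{moment}
\end{align}
Regard $\pi$ as a function on $\{0,\dots,D-1\}$. The \emph{response kernel} is
$K(t)=M(e^{t\cL}\pi)(0)$.

\begin{lem}\label{resp}
On $\Omega_c$ we have $|\hat K(s)|\le C\jp{s}^{-3/2}$, and
$s^{3/2}\hat K(s)\to r/\sqrt d$ if $|s|\to\infty$ and $|s|/M^2\to0$. For every
$A$ there is $c'>0$ such that $|\hat K(s)|\ge c'$ when $|s|\le A$ and
$\re s\ge-c'$.
\end{lem}

\begin{proof}
Taking differences in \eqref{flux} gives
\begin{equation}\label{Lpi}
\cL\pi=f\delta_0-\varpi,\qquad
\varpi=f\delta_M+\alpha(D)\pi(D)\delta_{D-1}+\varpi_0 .
\end{equation}
Here $\varpi_0(0)=0$, and for $y\ge1$,
\[
\varpi_0(y)=(\alpha(y+1)-\alpha(y))\pi(y)+(\beta(y-1)-\beta(y))\pi(y-1)\in[0,Cy/M^2].
\]
Since $\pi(0)=0$, it follows that
\begin{equation}\label{Khat}
s\hat K(s)=M\big(fG_s(0,0)-(G_s\varpi)(0)\big).
\end{equation}
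The three parts of $\varpi$ contribute to $|(G_s\varpi)(0)|$ at most
$C(M\sigma)^{-2}\|\partial G_s\|_s$, $\pi(D)|U_s(D)|$ and
$CM^{-2}\sigma^{-1}\|G_s\|_s$. Hence
\begin{equation}\label{sink}
|(G_s\varpi)(0)|\le CM^{-1}\jp{s}^{-1/2}(M\sigma)^{-1}.
\end{equation}
With Lemma \ref{green}, this proves the asymptotic formula, and the upper bound
for $|s|\ge1$. For $|s|\le1$, use $|\hat K(s)|\le M\|G_s\|_s\max_y\pi(y)$.

For the lower bound, write \eqref{Khat} as
\[
\hat K(s)=MfG_s(0,0)\,\frac{1-\Xi(s)}{s},\qquad\Xi(s)=\frac{(G_s\varpi)(0)}{fG_s(0,0)} .
\]
The walk is reversible for some weights $\mathfrak m(y)$ with $\mathfrak m(0)=1$.
So $G_s(0,0)$ is a nonnegative combination of terms $1/(s+\lambda)$ with
$\lambda>c$. On bounded subsets of $\{\re s\ge-c/2\}$, its real part is
therefore at least a constant times $G_{s_0}(0,0)$, for any fixed $s_0>0$. By
Lemma \ref{green}(c) with $s_0$ large, $M|G_s(0,0)|$ is bounded below on such
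sets. Thus $\Xi$ is analytic and locally bounded there, uniformly in $M$.

Let $T_0$ be the hitting time of $0$. Reversibility and the strong Markov
property give
\[
G_s(0,y)=\mathfrak m(y)\,\mathbb E_y[e^{-sT_0};T_0<\infty]\,G_s(0,0),\qquad\re s\ge0 .
\]
As $\varpi\ge0$, the function $\Xi$ is the Laplace transform of a positive
measure. Its mass is $1$, by \eqref{Khat} at $s=0$. By Montel's theorem and the
continuity theorem, every subsequence has a locally uniform limit $\Xi_\infty$,
which is again the transform of a probability measure on $[0,\infty)$. By
\eqref{sink} and Lemma \ref{green}(c), $\Xi_\infty(s)\to0$ as $|s|\to\infty$ in
$\re s\ge0$. So this measure is not carried by a lattice, and it has positive
mean. Therefore $(1-\Xi_\infty(s))/s$ has no zero in $\re s\ge0$. This holds for
every subsequential limit, which proves the lower bound.
\end{proof}

We next describe the noise. Let $\cY=\{0,\dots,D-1\}\cup\{\cR\}$. For $0\le y<D$
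define
\begin{align*}
q_t(y)&=p_t(0,y),& q_t(\cR)&=e^{-t/\tau_\cR}-(e^{t\cL}\chi)(0),\\
j(y)&=\alpha(y+1)\pi(y+1)+\beta(y)\pi(y),& j(\cR)&=f .
\end{align*}
For a function $F$ on $\cY$, put
\[
|F|_j^2=\sum_{y\in\cY}j(y)|F(y)|^2,\qquad|F|_*=M\sum_{y=0}^D|\partial F(y)|+|F(\cR)| .
\]
Since $\sum_y j(y)\le CM^2$, we have $|F|_j\le C|F|_*$. From \eqref{heat} and
the trivial bound $\sum_{y'}|\partial p_t(y,y')|\le2$, and from Lemma
\ref{green} with $c$ small,
\begin{equation}\label{qstar}
\int_0^\infty|q_t|_*^2\,dt\le C\log M,\qquad
|\hat q(s)|_*\le C\jp{s}^{-1/2}\quad\text{on }\Omega_c .
\end{equation}

\begin{lem}\label{spec}
Let $\cS(\xi)=|\hat q(i\xi)|_j^2$ for real $\xi$. Then
$\cS(\xi)\le C\jp{\xi}^{-2}$, and $\xi^2\cS(\xi)\to r$ as $|\xi|,M\to\infty$.
\end{lem}

\begin{proof}
Let $s=i\xi$ and $U=U_s$. We have $U(0)=1$ and $U(y)-U(y+1)=sG_s(0,y)$. So
\eqref{U} reads
\[
sU(y)=\alpha(y)(U(y-1)-U(y))+\beta(y)(U(y+1)-U(y)),
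\]
with the last term absent at $y=D$. Multiply by $2\pi(y)\overline{U(y)}$, take
real parts, and sum over $y$. The left side vanishes. On the right, use
$2\re\,\bar a(b-a)=|b|^2-|a|^2-|b-a|^2$ and \eqref{flux}. This gives
$\xi^2\sum_{y<D}j(y)|G_s(0,y)|^2=f(1-|U(M)|^2)$. Adding the term for $\cR$,
\[
\xi^2\cS(\xi)=f\big(1-|U(M)|^2\big)+f\big|U(M)-(1+s\tau_\cR)^{-1}\big|^2 .
\]
Now apply Lemma \ref{green}(b) for $|\xi|\ge1$ and \eqref{qstar} for $|\xi|\le1$.
\end{proof}

\subsection{The closed loop}
From now on $K=\diag(K_a)$ and $\cQ(s)=\cT-M\hat K(s)W$. We write $x=\cQ^{-1}z$
for the solution of the Volterra equation $\cT x-MK*Wx=z$. Functions of time are
extended by zero to $t<0$. For a given final time $\theta$, put
\[
[z]_\gamma=\sup_{-\infty<t'<t\le\theta}\frac{|z(t)-z(t')|}{\big((t-t')\wedge1+t_*\big)^\gamma}.
\]

\begin{lem}\label{loop}
Assume \textup{(St)}. After decreasing $c$,
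\begin{equation}\label{Qinv}
\|\cQ(s)^{-1}\|\le C\min\{1,\jp{s}^{3/2}/M\}\qquad\text{on }\Omega_c .
\end{equation}
Let $x=\cQ^{-1}z$ and $\tilde x(t)=\int_0^te^{-(t-u)}x(u)\,du$. For $t\le\theta$
and $\gamma\in[1/2,1]$,
\[
|x(t)|\le Ct_*^\gamma[z]_\gamma,\qquad|\tilde x(t)|\le\frac{C\log M}{M}[z]_{1/2},
\]
uniformly in $\theta$. These bounds use only the increments of $z$ that end at
$t$.
\end{lem}

\begin{proof}
For $|s|\ge A_1/t_*$ with $A_1$ large, $\cQ(s)$ is close to $\cT$ by Lemma
\ref{resp}. For $A_2\le|s|\le A_1/t_*$, the same lemma gives
\begin{equation}\label{Qlim}
\cQ(s)\cT^{-1}=I-(t_*s)^{-3/2}(B+o(1)),
\end{equation}
where $o(1)$ is small when $A_2$ and $M$ are large. If $c$ is small, (St)
implies that $(t_*s)^{3/2}$ stays in a fixed compact set free of eigenvalues of
$B$. This proves \eqref{Qinv} in that range. For $|s|\le A_2$, decrease $c$
again. Then $\hat K(s)W$ has a bounded inverse, so $\|\cQ(s)^{-1}\|\le C/M$.

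We also have $\|\cQ(s)^{-1}-\cT^{-1}\|\le CM\jp{s}^{-3/2}$. Write
$\cQ^{-1}=\cT^{-1}+\hat\Gamma$ and $\cQ^{-1}/(s+1)=\hat\Gamma_1$. By Lemma
\ref{inv},
\[
\|\Gamma(u)\|\le Ce^{-cu}\min\{Mu^{1/2},M^{-1}u^{-5/2}\},\qquad
\|\Gamma_1(u)\|\le Ce^{-cu}\min\{1,M^{-1}u^{-3/2}\}.
\]
Moreover
\[
x(t)=\cQ(0)^{-1}z(t)+\int_0^\infty\Gamma(u)\big(z(t-u)-z(t)\big)\,du,
\]
and the same formula holds for $\tilde x$ with $\Gamma_1$ in place of $\Gamma$.
The first term is at most $C[z]_\gamma/M$. Splitting the integrals at $u=t_*$
gives both bounds.
\end{proof}

Note that \eqref{Qlim} does not use (St).

\section{Firing rates and mean-field approximations}

\subsection{An exact equation for the spike counts}
Define the filtered rate deviation $x_a$ by
\[
\tau_a\,dx_a=dS_a/N_a-(f_a+x_a)\,dt,\qquad x_a(0)=0 .
\]
With $\tilde x$ as in Lemma \ref{loop},
\begin{equation}\label{count}
\frac{S_a(t)}{N_a}-f_at=\tau_ax_a(t)+\int_0^tx_a\,du
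=\tau_ax_a(t)+\tilde x_a(t)+\int_0^t\tilde x_a\,du .
\end{equation}
Define $e_{ab}$ by $H_{ab}/(N_a\tau_bM^2)=|w_{ab}|(f_b+x_b)+e_{ab}$. Then
\begin{equation}\label{e}
de_{ab}=-\frac{e_{ab}}{\tau_b}\,dt+\frac{dm^H_{ab}}{N_a\tau_bM^2},\qquad|e_{ab}(0)|\le\frac{C}{NM^2}.
\end{equation}
Here $m^H_{ab}$ is the sum of the centered binomial variables added to the pool,
minus the compensated number of kicks that have left it. The actual step rates
in population $a$ are $\alpha(y)+M^2h^+_a$ and $\beta(y)+M^2h^-_a$. The
quantities $h_a^+$ and $h_a^-$ are the sums of $|w_{ab}|x_b+e_{ab}$ over
excitatory and over inhibitory $b$. Thus
\[
|h|\le C(|x|+|e|),\qquad h_a^+-h_a^-=(Wx)_a+O(|e|).
\]
We again drop the index $a$. Norms include a maximum over populations.

Let $\nu_t$ be the empirical law of the neurons of the population, and set
\[
\phi(t,y)=\sum_{y'=y+1}^D\big(\pi(y')-\nu_t(y')\big).
\]
Then $\nu_t(y)=\pi(y)+\nabla\phi(t,y)$ for $0\le y\le D$, and
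$\nu_t(\cR)=\pi(\cR)+\phi(t,0)$. Let $N_am(t,y)$ be the compensated net number of
steps from $y+1$ to $y$; a step from $1$ to $0$ is a spike. Let $N_am(t,\cR)$ be
the compensated number of exits from $\cR$. No two of these martingales jump
together, even in different populations. Their brackets grow at the rates
$j_t(y)/N_a$, where
\[
j_t(y)=(\alpha(y+1)+M^2h^+)\nu_t(y+1)+(\beta(y)+M^2h^-)\nu_t(y),\qquad
j_t(\cR)=\nu_t(\cR)/\tau_\cR .
\]
Counting steps and subtracting \eqref{flux} gives
\[
d\phi=\big(\cL\phi+M^2(Wx)_a\,\pi+v^1+v^2\big)\,dt+dm-\chi\,dm(\cR),
\]
where
\begin{align*}
v^1(y)&=M^2\big(h^+-h^--(Wx)_a\big)\pi(y)+M^2h^+\big(\pi(y+1)-\pi(y)\big)-\chi(y)\phi(t,0)/\tau_\cR,\\
v^2(y)&=M^2\big(h^+\nabla\phi(y+1)-h^-\nabla\phi(y)\big).
\end{align*}
By Duhamel's formula, $\phi=\phi^0+\phi^{\rm lin}+\phi^1+\phi^2$. The last three
terms are the convolutions of $e^{t\cL}$ with $M^2(Wx)_a\pi$, $v^1$ and $v^2$,
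and
\[
\phi^0(t)=e^{t\cL}\phi(0,\cdot)+\int_0^te^{(t-u)\cL}\big(dm(u)-\chi\,dm(u,\cR)\big).
\]
The refractory fraction satisfies
$d\phi(t,0)=dS/N_a-(f+\phi(t,0)/\tau_\cR)\,dt-dm(\cR)$. Comparing this with the
equation for $x$, we get $\phi(t,0)=\tau_ax(t)+\psi^0(t)+\psi^1(t)$, where
\[
\psi^0(t)=e^{-t/\tau_\cR}\phi(0,0)-\int_0^te^{-(t-u)/\tau_\cR}dm(u,\cR),\qquad
\psi^1=\Big(1-\frac{\tau_a}{\tau_\cR}\Big)\,e^{-\cdot/\tau_\cR}*x .
\]
In particular, by \eqref{pi},
\begin{equation}\label{v1}
\|v^1\|_\infty\le C\big(M|e|+|x|+|\psi^0|+|\psi^1|\big).
\end{equation}
Equating the two expressions for $\phi(t,0)$ gives the exact equation
\begin{equation}\label{volterra}
\cT x-MK*Wx=z:=Z+z^0+z^1+z^2 ,
\end{equation}
in which, for each population,
\begin{align*}
Z(t)&=\int_0^t\sum_{y\in\cY}q_{t-u}(y)\,dm(u,y),&
z^0(t)&=\big(e^{t\cL}\phi(0,\cdot)\big)(0)-e^{-t/\tau_\cR}\phi(0,0),\\
z^1(t)&=\phi^1(t,0)-\psi^1(t),& z^2(t)&=\phi^2(t,0).
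\end{align*}

\subsection{Bounds on the noise}
Let $\Delta(t)=|h(t)|+\|\phi(t)\|_\infty$. For any $F$ on $\cY$,
\begin{equation}\label{jt}
\Big|\sum_{y\in\cY}j_t(y)|F(y)|^2-|F|_j^2\Big|\le C\Delta(t)\,|F|_*^2 .
\end{equation}
Indeed, the terms containing $h$ are at most $CM^2|h|\max_{y<D}|F(y)|^2$. In the
terms containing $\nabla\phi$ we sum by parts, using that $\alpha(\cdot+1)|F|^2$
and $\beta|F|^2$ have total variation at most $C|F|_*^2$.

Let $\varrho$ be a signed measure on $[0,\infty)$ with finite total variation
$\|\varrho\|$. For fixed $t$, the variable $(\varrho*Z_a)(t)$ is the terminal
value of a martingale with jumps at most $C\eta^2\|\varrho\|$. By \eqref{jt},
\eqref{qstar} and Minkowski's inequality, its bracket is
\begin{equation}\label{bracket}
\frac1{N_a}\int_0^t|(\varrho*q)_u|_j^2\,du+O\Big(\eta^2\|\varrho\|^2\log M\,\sup_{u<t}\Delta(u)\Big).
\end{equation}
By Plancherel's theorem,
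\begin{equation}\label{planch}
\int_0^\infty|(\varrho*q)_u|_j^2\,du=\frac1{2\pi}\int_{\mathbb R}|\hat\varrho(i\xi)|^2\cS_a(\xi)\,d\xi .
\end{equation}
Let $\theta_0=t_M\wedge\inf\{t:|x(t)|+|e(t)|\ge1\}$. The next lemma does not use
(St).

\begin{lem}\label{noise}
There is an event $\mathcal G$ of probability at least $1-\exp(-M^\varepsilon)$
on which the following hold for all $0\le t'\le t\le\theta_0$.
\begin{itemize}
\item[(a)] $|z^0(t)|+t|\dot z^0(t)|\le C\Lambda\eta\,(t^{1/2}+M^{-1})e^{-ct}$.
\item[(b)] $\|\phi^0(t)\|_\infty+|\psi^0(t)|+M|e(t)|\le\Lambda\eta$.
\item[(c)] $|Z(t)-Z(t')|\le\Lambda\eta\big((t-t')\wedge1+t_*+\sup_{u<t}\Delta(u)\big)^{1/2}$.
\item[(d)] The total variations of the $m(\cdot,y)$ on $[t',t]$ add up to at most
$CM^2(1+t-t')$.
\end{itemize}
\end{lem}

\begin{proof}
We apply Theorem \ref{mart}(a) with $\lambda=M^\varepsilon$, stopping all
martingales at $\theta_0$. Each application fails with probability at most
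$2\exp(-M^{2\varepsilon}/2)$, so we may make $M^Ct_M^2$ of them. Before
$\theta_0$ we have $\Delta\le C$, and the total jump rate of the network is at
most $CNM^2$. A Poisson tail bound on unit intervals gives (d).

The variable $\phi(0,y)-\phi(0,0)$ is an average of $N_a$ independent centered
indicators. Its variance is at most $C\eta^2y^2/M^2$ by \eqref{pi}. Since
$\eta\le1/M$, we may assume that it is at most $C\lambda^2\eta y/M$ in modulus
for every $y$. Taking $y=D$ also bounds $\phi(0,0)$. Now
\[
\hat z^0(s)=\sum_yG_s(0,y)\big(\phi(0,y)-\phi(0,0)\big)
+\phi(0,0)\Big(\frac{1-U_s(D)}{s}-\frac1{s+1/\tau_\cR}\Big).
\]
By Lemma \ref{green}, this is at most
$C\Lambda\eta(\jp{s}^{-3/2}+M^{-1}\jp{s}^{-1})$ on $\Omega_c$. Lemma \ref{inv},
applied to $\hat z^0$ and $s\hat z^0$, gives (a).

Next let $t,t'$ lie on a grid of mesh $M^{-C_1}$. By \eqref{jt} and
\eqref{heat}, the stochastic integrals in $\phi^0(t,y)$ and $\psi^0(t)$ have
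brackets at most $C\eta^2\log M$. Their jumps are at most $C\eta^2$. This bounds
them by $C\lambda^2\eta$. For (c), take $\varrho=\delta_0-\delta_{t-t'}$. By
Lemma \ref{spec}, the integral \eqref{planch} is at most $C((t-t')\wedge1)$. Use
\eqref{bracket}, and apply Theorem \ref{mart}(a) for each dyadic $v$ between
$\eta^2t_*$ and $C\eta^2\log M$. This gives (c) on the grid, with $C\lambda^2$
in place of $\Lambda=\lambda^3$.

By (d), the processes $\phi^0,\psi^0,Z$ move between jumps at speeds bounded by
a fixed power of $M$. If $C_1$ is large, a Poisson tail bound lets us assume
that each grid cell contains at most $\lambda^2$ jumps. The change within a cell
is then at most $C\lambda^2\eta^2\le C\lambda^2\eta_*$. So the bounds extend to
all times.

It remains to bound $e$. On an interval of length at most $1$, the part of
$m^H_{ab}$ due to departing kicks has bracket at most $CNM^2$ and unit jumps. The
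same grid argument applies to it. By \eqref{count}, such an interval contains at
most $CN$ spikes. The binomial variables attached to successive spikes of $b$ are
independent. The centered sum over a block of at most $CN$ of them is a sum of
centered Bernoulli variables with variance at most $CNM^2$. We bound all such
blocks among the first $CNt_M$ spikes. Altogether, the increments of $m^H_{ab}$
over times at most $1$ are at most $C\lambda^2M\sqrt N$. Solving \eqref{e} and
integrating by parts gives $|e|\le C\lambda^2\eta/M$.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}

\begin{lem}\label{boot}
Assume \textup{(St)}. On $\mathcal G$ we have $\theta_0=t_M$, and on $[0,t_M]$,
\[
|x|\le C\Lambda\eta_*,\quad|\tilde x|\le\frac{C\Lambda\eta\log M}{M},\quad
\Delta\le\Lambda^2\eta,\quad[z^1]_{3/4}\le C\Lambda\eta,\quad[z^2]_{1/2}\le M^{-1/5}\eta .
\]
\end{lem}

\begin{proof}
Let $\theta$ be the minimum of $\theta_0$ and the first time at which
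$|x|\ge\Lambda^2\eta_*$ or $\Delta\ge\Lambda^2\eta$. We work on $[0,\theta]$.
Since $\Lambda^2\eta\le t_*$, Lemma \ref{noise}(c) gives
$[Z]_{1/2}\le C\Lambda\eta$. Lemma \ref{noise}(a) gives
$[z^0]_{1/2}\le C\Lambda\eta$: use the bound on $z^0$ if $t'\le t/2$, and the
bound on $\dot z^0$ otherwise.

By \eqref{v1}, $\|v^1\|_\infty\le C\Lambda\eta$ before $\theta$. For $0<l\le1$,
the bounds \eqref{heat} give
\[
\int_{\mathbb R}\|p_{u+l}-p_u\|_1\,du\le Cl\log\frac2l,\qquad
\int_{\mathbb R}\|\partial p_{u+l}-\partial p_u\|_1\,du\le\frac{C\sqrt l}{M}.
\]
Here $\|\cdot\|_1$ is the $\ell^1$ norm of a row, and $p_u=0$ for $u<0$. Also
$\int\|p_u\|_1du\le C$ and $\int\|\partial p_u\|_1du\le C/M$. Therefore
\[
\|\phi^1\|_\infty+[z^1]_{3/4}\le C\Lambda\eta .
\]
In $\phi^2$ we sum by parts, moving the gradient from $\phi$ to the kernel. This
gives
\[
\|\phi^2\|_\infty+[z^2]_{1/2}\le CM\sup_{u<\theta}|h(u)|\,\|\phi(u)\|_\infty
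\le CM\Lambda^4\eta_*\eta\le C\Lambda^4M^{-1/3}\eta\le M^{-1/5}\eta .
\]
So $[z]_{1/2}\le C\Lambda\eta$. Lemma \ref{loop} now gives the stated bounds on
$x$ and $\tilde x$ on $[0,\theta]$.

To bound $\phi^{\rm lin}$, write $x=\dot{\tilde x}+\tilde x$ and integrate by
parts in time:
\[
\phi^{\rm lin}(t)=M^2(W\tilde x)_a(t)\,\pi+M^2\int_0^t(W\tilde x)_a(u)\,e^{(t-u)\cL}(\cL\pi+\pi)\,du .
\]
By \eqref{Lpi} and the identity $-G_0\cL\pi=\pi$,
\[
\int_0^\infty|e^{t\cL}\cL\pi|(y)\,dt\le G_0(f\delta_0+\varpi)(y)=2fG_0(y,0)+\pi(y)\le C/M .
\]
Hence $\|\phi^{\rm lin}\|_\infty\le CM\sup|\tilde x|$, and so
$\Delta\le C\Lambda\eta\log M$ on $[0,\theta]$. At time $\theta$, the quantities
$|x|$, $\Delta$ and $|x|+|e|$ are thus strictly below their stopping levels. By
right continuity, $\theta=t_M$.
\end{proof}

Theorem \ref{rate} follows from \eqref{count} and Lemma \ref{boot}.

\subsection{Comparison with the reduced models}
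Let $g=0$. In our notation, the linear and quadratic models of
\cite[Section 5]{LX} are
\[
M(Wf+\ell)_a=f_a\qquad\text{and}\qquad M(Wf+\ell)_a=\frac{f_a}{1-\tau_\cR f_a}.
\]
Their solutions near $r$ have the form $r+W^{-1}\mu/M+o(1/M)$, with $\mu_a=r_a$
and $\mu_a=r_a/(1-\tau_\cR r_a)$ respectively. Under (St), Theorem \ref{rate}
and \eqref{pi} show that, with high probability, the rate observed in any window
of length at least $1$ in $[0,t_M]$ has this form with $\mu=\mu^*$. So both
models are right to leading order. For $\mu>0$,
\[
\Theta_a(\mu)=\frac1\mu-\frac{d_a}{\mu^2}\,e^{-\mu v_r/d_a}\big(1-e^{-\mu/d_a}\big)<\frac1\mu .
\]
Hence $\mu_a^*<r_a/(1-\tau_\cR r_a)$, and the gap vanishes as $v_r\to\infty$.
The error of the quadratic model therefore has exact order $1/M$. In the
asynchronous state, its leading term comes from the inhibitory kicks lost at the
potential $-M_r$.

\section{Fluctuations of spike counts}

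\subsection{The stable case}

\begin{proof}[Proof of Theorem \ref{clt}]
On $\mathcal G$, Lemmas \ref{loop} and \ref{boot} give
\[
|\cQ^{-1}z^1|\le C\Lambda\eta\,t_*^{3/4},\qquad|\cQ^{-1}z^2|\le CM^{-1/5}\eta_* .
\]
For $u\ge1$, Lemma \ref{noise}(a) gives
$|z^0(u)-z^0(u')|\le C\Lambda\eta((u-u')\wedge1)$ for all $u'<u$. So
$|\cQ^{-1}z^0(u)|\le C\Lambda\eta t_*$. These three terms are $o(\eta_*)$, and
so is $\tilde x$. By \eqref{count}, uniformly on $\mathcal G$,
\[
Y=\eta_*^{-1}\cT\big(\cQ^{-1}Z(t+T)-\cQ^{-1}Z(t)\big)+o(1).
\]
Fix a real row vector $\mathbf c$. Then
$\mathbf cY=\sum_b(\varrho_b*Z_b)(t+T)+o(1)$ on $\mathcal G$, where
\[
\hat\varrho_b(s)=\eta_*^{-1}(1-e^{-sT})\big(\mathbf c\,\cT\cQ(s)^{-1}\big)_b,\qquad
\|\varrho_b\|\le C/\eta_* .
\]
The sum is the terminal value of a martingale. Stop it when $\Delta$ first
exceeds $2\Lambda^2\eta$, which changes nothing on $\mathcal G$. Its jumps are at
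most $C\eta^2/\eta_*\to0$. The error term in \eqref{bracket} is at most
$CM^{2/3}\Lambda^2\eta\log M\to0$.

We may extend the integral in \eqref{bracket} from $[0,t+T]$ to $[0,\infty)$.
Indeed, \eqref{Qinv}, \eqref{qstar} and Lemma \ref{inv} give
$|(\varrho_b*q)_u|_j\le C\eta_*^{-1}M^{-1}e^{-c(u-T)}$ for $u\ge T+1$, so the
added part is $O(M^{-4/3})$. Use \eqref{planch} and substitute $\xi=\omega/t_*$.
On $\mathcal G$ the bracket is, up to $o(1)$,
\[
\sum_b\frac{N}{2\pi N_b}\int_{\mathbb R}\Big(2-2\cos\frac{\omega T}{t_*}\Big)\,I_b(\omega)\,d\omega,
\qquad
I_b(\omega)=\big|\big(\mathbf c\,\cT\cQ(i\omega/t_*)^{-1}\big)_b\big|^2\,\frac{\cS_b(\omega/t_*)}{t_*^2}.
\]
By \eqref{Qlim} and Lemma \ref{spec},
$I_b(\omega)\to r_b|\omega|\,|(\mathbf cR(\omega))_b|^2$ for $\omega\ne0$. By
\eqref{Qinv} and Lemma \ref{spec}, $I_b(\omega)\le C\min\{1,\omega^{-2}\}$. So
the convergence holds in $L^1$, and the cosine term vanishes in the limit by the
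Riemann--Lebesgue lemma. The bracket thus tends to
$\mathbf c\Sigma\mathbf c^{\top}$. Theorem \ref{mart}(b) gives convergence in
law.

The stopped martingale has bounded bracket and bounded jumps on the whole
probability space. Its moments are therefore bounded, by Theorem \ref{mart}(a).
A neuron must leave $\cR$ between two spikes, so $S_a(t+T)-S_a(t)$ is
stochastically at most $N_a+\mathrm{Pois}(N_aT/\tau_\cR)$. Each moment of $Y$ is
thus at most a power of $M$. By the Cauchy--Schwarz inequality, the contribution
of $\mathcal G^c$ to any moment tends to zero. Hence all moments converge.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pair}]
The neurons of a population are exchangeable. The count of one neuron has mean
$r_aT+o(1)$. By Lemma \ref{boot}, the neuron is refractory at time $t$ with
probability $\tau_\cR r_a+o(1)$. It then stays refractory throughout the window
with probability $e^{-T/\tau_\cR}$. So the variance $\mathsf v_a$ of its count
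is bounded below. If $\mathrm{corr}$ is the correlation within population $a$,
Theorem \ref{clt} gives
\[
N_a\mathsf v_a\big(1+(N_a-1)\,\mathrm{corr}\big)=O(NM^{-2/3}).
\]
For neurons of $a\ne b$, the covariance is that of the two population counts
divided by $N_aN_b$.
\end{proof}

\subsection{The unstable case}
We show that a trajectory can stay small only if one asymptotically Gaussian
functional of the noise nearly takes a prescribed value.

\begin{proof}[Proof of Theorem \ref{unstable}]
By (Un), the zeros of $\det(s^{3/2}-B)$ in $\re s>0$ form a finite nonempty set.
Choose $\gamma>0$ so that all of them have $\re s>3\gamma$. Let
$A=(k_0+4)/\gamma$ and $t_1=At_*\log M$. For a small $\delta>0$, set
\[
\cE=\mathcal G\cap\Big\{\sup_{t\le t_1}|x(t)|\le\delta t_*\Big\}.
\]
Solving the first identity in \eqref{count} for $x_a$ gives
\[
\sup_{t\le t_1}|x_a(t)|\le\frac2{\tau_a}\sup_{t\le t_1}|S_a(t)/N_a-f_at| .
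\]
So it suffices to prove $\mathbb P[\cE]\to0$. On $\cE$ we have $\theta_0>t_1$
and $|h|\le C\delta t_*$ on $[0,t_1]$.

\emph{Step 1: a weighted bound on $\cE$.} For functions of $y$, let
$|\phi|_w=\max_y|\phi(y)|/(1+t_*y)$. Put
$\|F\|_\gamma=\sup_{t\le t_1}e^{-\gamma t/t_*}|F(t)|$, using $|\cdot|_w$ when $F$
depends on $y$. From \eqref{pi}, \eqref{heat}, \eqref{moment} and summation by
parts,
\begin{equation}\label{weighted}
M^2|e^{t\cL}\pi|_w\le\frac C{t_*}\Big(1+\sqrt{t/t_*}\Big),\qquad
|e^{t\cL}v^2|_w\le\frac C{t_*^2}\Big(1+\sqrt{t_*/t}\Big)\,|h|\,|\phi|_w .
\end{equation}
Write $\phi'=\phi-\phi^0$. Integrating \eqref{weighted}, and using \eqref{v1}
and Lemma \ref{noise}(b), we obtain
\begin{gather*}
\|\phi^{\rm lin}\|_\gamma\le C\|x\|_\gamma,\qquad
\|\phi^1\|_\gamma+\|\psi^1\|_\gamma\le Ct_*(\Lambda\eta+\|x\|_\gamma),\\
\|\phi^2\|_\gamma\le\frac{C\Lambda\eta}{t_*}\Big(\|x\|_\gamma+\frac{\Lambda\eta}{M}\Big)+C\delta\|\phi'\|_\gamma .
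\end{gather*}
The constants do not depend on $\delta$, and $\Lambda\eta/t_*\to0$. For small
$\delta$ it follows that
\[
\|\phi'\|_\gamma\le C\|x\|_\gamma+o(\eta_*),\qquad
\|z^1\|_\gamma+\|z^2\|_\gamma\le C\delta\|x\|_\gamma+o(\eta_*).
\]
Since $\|\phi'\|_\infty\le CM^{1/3}|\phi'|_w$, Lemma \ref{noise}(c) gives
\[
\|Z\|_\gamma\le C\Lambda\eta\big(t_*+M^{1/3}\|\phi'\|_\gamma\big)^{1/2}
\le C\Lambda\eta_*+\delta\|\phi'\|_\gamma+C\delta^{-1}\Lambda^2\eta^2M^{1/3}.
\]
The last term is $o(\eta_*)$. Also $\|z^0\|_\gamma\le C\Lambda\eta_*$. Therefore
\begin{equation}\label{zgamma}
\|z\|_\gamma\le C\Lambda\eta_*+C\delta\|x\|_\gamma .
\end{equation}

Let $\bar x=x\mathbf 1_{[0,t_1]}$ and $\bar z=\cT\bar x-MK*W\bar x$. Then
$\bar z=z$ on $[0,t_1]$. Lemmas \ref{resp} and \ref{inv} give
$\|K(t)\|\le C\sqrt t$, so $|\bar z(t)|\le Ct_*(t/t_*)^{3/2}$ for $t>t_1$. By the
choice of $A$,
\begin{equation}\label{tail}
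\sup_{t>t_1}e^{-\gamma t/t_*}|\bar z(t)|=o(\eta_*).
\end{equation}
By \eqref{Qlim} and Lemma \ref{resp}, the function $\cQ(s/t_*)^{-1}-\cT^{-1}$ is
analytic and $O(|s|^{-3/2})$ on the strip $\gamma/2\le\re s\le2\gamma$. By
Cauchy's estimate, it is bounded in $H^1$ on the line $\re s=\gamma$. Its
inverse Fourier transform is thus bounded in $L^1(\mathbb R)$. Apply this
Fourier multiplier to $e^{-\gamma t/t_*}\bar z(t)$. With \eqref{tail}, we get
$\|x\|_\gamma\le C\|z\|_\gamma+o(\eta_*)$. Now fix $\delta$ so small that the
last term of \eqref{zgamma} can be absorbed. Then
$\|x\|_\gamma+\|\phi'\|_\gamma\le C\Lambda\eta_*$. Consequently, for $t\le t_1$,
\begin{equation}\label{growth}
|h(t)|\le C\Lambda\eta_*e^{\gamma t/t_*},\quad
\Delta(t)\le C\Lambda\eta\,e^{\gamma t/t_*},\quad
|z^1(t)|+|z^2(t)|\le o(\eta_*)\,e^{2\gamma t/t_*}.
\end{equation}
The bound on $z^2$ comes from inserting the first two bounds in
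\eqref{weighted}.

\emph{Step 2: the constraint.} By \eqref{Qlim} and Hurwitz's theorem, there are
$s=s_M$ and a complex unit row vector $\mathbf c=\mathbf c_M$ such that
$\mathbf c\,\cQ(s)=0$ and $t_*s$ converges to a point with real part larger than
$3\gamma$. Hence $\mathbf c\int_0^\infty e^{-st}\bar z(t)\,dt=0$. By
\eqref{tail} and \eqref{growth},
\[
\frac1{\eta_*t_*}\,\mathbf c\int_0^{t_1}e^{-st}\big(Z(t)+z^0(t)\big)\,dt=o(1)\qquad\text{on }\cE .
\]
Apply Fubini's theorem to the term with $Z$, and extend the inner integral from
$t_1$ to $\infty$. By Lemma \ref{noise}(d), this costs at most
$C\eta_*^{-1}M^{2-3\gamma A}=o(1)$. Thus $X=X^0+o(1)$ on $\cE$, where $X^0$
depends only on the initial state and
\[
X=\frac1{\eta_*t_*}\sum_b\mathbf c_b\int_0^{t_1}e^{-su}\sum_{y\in\cY}\hat q_b(s,y)\,dm_b(u,y).
\]

\emph{Step 3: the constraint is unlikely.} Here $|s|\asymp1/t_*$ and
$\sigma\asymp t_*$, while $j(y)\asymp1+y$. Lemma \ref{green}(a) gives
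\[
\max_y|G_s(0,y)|\le Ct_*^2,\qquad\sum_y(1+y)|G_s(0,y)|\le C,\qquad|\hat q(s,\cR)|\le Ct_* .
\]
Lemma \ref{green}(c) gives $|G_s(0,y)|\ge ct_*^2$ for $y\le1/t_*$. Hence
$|\hat q_b(s)|_j\asymp t_*$.

The martingales with terminal values $\re X$ and $\im X$ have jumps at most
$C\eta^2/\eta_*\to0$. By \eqref{jt}, \eqref{qstar} and \eqref{growth}, their
brackets are, on $\cE$, within $O(\Lambda\eta/t_*)$ of two deterministic
numbers. The sum of these numbers is
\[
\frac1{\eta_*^2t_*^2}\sum_b\frac{|\mathbf c_b|^2}{N_b}\,|\hat q_b(s)|_j^2\int_0^{t_1}e^{-2u\re s}\,du\asymp1 .
\]
So every subsequence has a further subsequence along which one of the two
brackets, say that of $\re X$, tends on $\cE$ to some $v>0$. Continue this
martingale after $t_1$ by an independent Brownian motion. Let $X'$ be its value
when its bracket first reaches $v$. By Theorem \ref{mart}(b), $X'$ converges in
law to $\mathcal N(0,v)$ along any sequence of initial states. The difference
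$X'-\re X$ is the terminal value of a martingale whose bracket is $o(1)$ on
$\cE$. So $(X'-\re X)\mathbf 1_\cE\to0$ in probability, by Theorem
\ref{mart}(a). For every $\delta'>0$, we conclude that
\[
\limsup\mathbb P[\cE]\le\limsup\mathbb P\big[|X'-\re X^0|\le\delta'\big]\le\frac{2\delta'}{\sqrt{2\pi v}} .
\]
Hence $\mathbb P[\cE]\to0$.
\end{proof}

\section{Spatial correlation of spike counts}

\subsection{Decay in a general array}
Place the populations at the sites of a connected graph, and suppose that
$w_{ab}=0$ unless the sites of $a$ and $b$ are equal or adjacent. The drive may
vary from site to site, as in \cite{LX}. By Theorem \ref{clt}, the correlation
coefficient of the counts of $a$ and $b$ tends to
$\Sigma_{ab}/\sqrt{\Sigma_{aa}\Sigma_{bb}}$. Under (St), the number
\[
\Upsilon=\sup_{\omega\in\mathbb R}\,(1+|\omega|^{3/2})\,\|R(\omega)\|_{\ell^2\to\ell^2}\ge1
\]
is finite. It measures how close the network is to instability.

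\begin{thm}\label{decay}
Assume \textup{(Bal)} and \textup{(St)}. Suppose that $b_0$ bounds the absolute
row and column sums of $B$ and all the numbers $(r_a/n_a)^{\pm1}$. Then
$\Sigma\ge cI$ and
\[
|\Sigma_{ab}|\le C\Upsilon^2\exp\big(-c\operatorname{dist}(a,b)/\Upsilon\big),
\]
where $C$ and $c$ depend only on $b_0$.
\end{thm}

\begin{proof}
The lower bound follows from
$R(\omega)R(\omega)^*\ge(|\omega|^{3/2}+b_0)^{-2}I$. For the upper bound we use
the method of Combes and Thomas \cite{CT}. Fix $b$, and let $\mathsf E$ be the
diagonal matrix with entries $\exp(c\operatorname{dist}(a,b)/\Upsilon)$. For
small $c$, Schur's test gives
\[
\|\mathsf E^{\pm1}B\mathsf E^{\mp1}-B\|\le b_0(e^{c/\Upsilon}-1)\le\frac1{2\Upsilon}.
\]
Hence
$\|\mathsf E^{\pm1}R(\omega)\mathsf E^{\mp1}\|\le2\Upsilon/(1+|\omega|^{3/2})$.
By \eqref{Sigma}, $\|\mathsf E\Sigma\mathsf E^{-1}\|\le C\Upsilon^2$. Now read
off the $(a,b)$ entry.
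\end{proof}

\subsection{Critical delay ratio and correlation length}
Consider a ring of $L\ge3$ sites, each with one population of each type. Let
$\ell$ and $n$ depend only on the type. For $Q,Q'\in\{E,I\}$, let the coupling
from $Q'$ to $Q$ have modulus $w_{QQ'}/(1+2\rho_{Q'})$ within a site, and
$\rho_{Q'}$ times this between adjacent sites. Here all $w_{QQ'}$ are positive,
and $\rho_E,\rho_I$ are the parameters $\mathrm{ratio}_E,\mathrm{ratio}_I$ of
\cite{LX}. We assume
\begin{equation}\label{ringhyp}
w_{EI}w_{IE}>w_{EE}w_{II},\qquad0\le\rho_I<\rho_E<1/2 .
\end{equation}
Then (Bal) holds if $\ell_E/\ell_I>w_{EI}/w_{II}$ and $\tau_\cR$ is small
enough. The rates $r_E,r_I$ do not depend on the site or on the delays. Define
\[
\vartheta_c=\frac{r_I}{r_E}\sqrt{\frac{w_{EI}}{w_{II}}}\;
\frac{w_{II}^2}{w_{EI}w_{IE}+\sqrt{w_{EI}^2w_{IE}^2-w_{EE}^2w_{II}^2}},\qquad
\bar\rho=\frac{\rho_E}{1+2\rho_E}-\frac{\rho_I}{1+2\rho_I}.
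\]

\begin{thm}\label{ring}
Assume \textup{(Bal)} and \eqref{ringhyp}, and let $\vartheta=\tau_I/\tau_E$.
\begin{itemize}
\item[(a)] \textup{(St)} holds if $\vartheta<\vartheta_c$, and \textup{(Un)}
holds if $\vartheta>\vartheta_c$.
\item[(b)] Let $\vartheta<\vartheta_c$. For windows as in Theorem \ref{clt}, let
$\mathcal C_L(l)$ be the limit, as $M\to\infty$, of the correlation coefficient
between the total spike counts of two sites at distance $l$. Then
$|\mathcal C_L(l)|\le Ce^{-cl}$ uniformly in $L$, and
$\mathcal C(l)=\lim_{L\to\infty}\mathcal C_L(l)$ exists.
\item[(c)] As $\vartheta\uparrow\vartheta_c$, with only the delays varying,
\[
\sup_{l\ge0}\big|\mathcal C(l)-e^{-l/l_c}\big|\to0,\qquad
l_c=\sqrt{\frac{\bar\rho}{1-\vartheta/\vartheta_c}} .
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $\mathsf e_Q(k)=(1+2\rho_Q\cos k)/(1+2\rho_Q)>0$ and $c_Q=r_Q/\sqrt{d_Q}$,
where $d_Q=w_{QI}r_I$. On the Fourier mode $k\in[-\pi,\pi]$, the matrix $B$ acts
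as
\[
\frac{\mathsf e_I(k)}{\tau_I}\,\mathsf A\Big(\vartheta\,\frac{\mathsf e_E(k)}{\mathsf e_I(k)}\Big),\qquad
\mathsf A(\vartheta)=\begin{pmatrix}\vartheta c_Ew_{EE}&-c_Ew_{EI}\\
\vartheta c_Iw_{IE}&-c_Iw_{II}\end{pmatrix}.
\]
By \eqref{ringhyp}, $\det\mathsf A>0$. So $\mathsf A$ satisfies (St) or (Un)
according as
\[
\frac{\operatorname{tr}\mathsf A}{\sqrt{\det\mathsf A}}
=\frac{\vartheta c_Ew_{EE}-c_Iw_{II}}{\sqrt{\vartheta c_Ec_I(w_{EI}w_{IE}-w_{EE}w_{II})}}
\]
is smaller or larger than $-\sqrt2$. This ratio has positive derivative in
$\vartheta$. It equals $-\sqrt2$ when $u=\vartheta c_E/c_I$ is the smaller root
of $w_{EE}^2u^2-2w_{EI}w_{IE}u+w_{II}^2$, that is, when $\vartheta=\vartheta_c$.
Also
\begin{equation}\label{disp}
1-\frac{\mathsf e_E(k)}{\mathsf e_I(k)}=\frac{2\bar\rho\,(1-\cos k)}{\mathsf e_I(k)}\ge0 .
\end{equation}
So the mode $k=0$ is the first to leave the sector. This proves (a).

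For $\vartheta<\vartheta_c$, compactness in $k$ bounds $\Upsilon$ uniformly in
$L$. Theorem \ref{decay} then gives the decay in (b). Let $\Sigma[\mathsf A]$ be
the integral \eqref{Sigma} with the $2\times2$ matrix $\mathsf A$ in place of
$B$. Put $\mathbf n=(n_E,n_I)$ and
$F(\vartheta)=\mathbf n\,\Sigma[\mathsf A(\vartheta)]\,\mathbf n^\top$. A change
of variables gives $\Sigma[u\mathsf A]=u^{-2/3}\Sigma[\mathsf A]$ for $u>0$. The
limiting total counts therefore have the continuous spectral density
\[
\Psi(k)=\Big(\frac{\tau_I}{\mathsf e_I(k)}\Big)^{2/3}F\Big(\vartheta\,\frac{\mathsf e_E(k)}{\mathsf e_I(k)}\Big),
\]
sampled at the $L$ modes of the ring. By convergence of Riemann sums,
$\mathcal C(l)=\int\cos(kl)\Psi(k)\,dk\big/\int\Psi(k)\,dk$. This proves (b).

We claim that $(1-\vartheta/\vartheta_c)F(\vartheta)$ has a finite positive limit
as $\vartheta\uparrow\vartheta_c$. Near $\vartheta_c$, the matrix $\mathsf A$ has
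simple nonreal eigenvalues $\lambda,\bar\lambda$, and
$2\cos\arg\lambda=\operatorname{tr}\mathsf A/\sqrt{\det\mathsf A}$. So the
distance from $\lambda$ to the ray of argument $3\pi/4$ is asymptotic to a
positive multiple of $\vartheta_c-\vartheta$. Near $\omega=|\lambda|^{2/3}$,
\[
R(\omega)=\frac{\Pi}{(i\omega)^{3/2}-\lambda}+O(1),
\]
where $\Pi$ is the spectral projection for $\lambda$. We have
$\mathbf n\Pi\ne0$, since a nonzero real vector cannot annihilate both an
eigenvector and its conjugate. The square of the polar part thus contributes
$(c+o(1))/(\vartheta_c-\vartheta)$ to $F$, with $c>0$, and the cross terms are
logarithmic. The same holds near $-|\lambda|^{2/3}$. The rest of the integral is
bounded. This proves the claim.

Put $\delta=1-\vartheta/\vartheta_c$. By the claim, $\Psi(k)$ is proportional to
\[
\frac{\Psi_0(\delta,k)}{\delta+(1-\delta)\big(1-\mathsf e_E(k)/\mathsf e_I(k)\big)},
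\]
where $\Psi_0$ is bounded and has a positive limit as $(\delta,k)\to(0,0)$. By
\eqref{disp}, the denominator is at least $c(\delta+k^2)$, and it is asymptotic
to $\delta+\bar\rho k^2$ near $(0,0)$. Substitute $k=k'/l_c$. By dominated
convergence, the normalized density of $k'$ converges in $L^1$ to
$1/(\pi(1+k'^2))$. Its Fourier transform therefore converges uniformly, which is
(c).
\end{proof}

\section{Conclusion}

In the balanced scaling, the asynchronous state of the network is governed by a
linear equation of order $3/2$ on the time scale $M^{-2/3}$. When this equation
is stable, feedback removes almost all the noise from the population spike
counts. What remains is Gaussian, has size $N^{1/3}$ in a dense network, and
carries a spatial correlation of order one. On a ring satisfying
\eqref{ringhyp}, the range of this correlation is set by the distance of
$\tau_I/\tau_E$ from its critical value and by the excess reach $\bar\rho$ of
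excitation over inhibition. This gives a rigorous counterpart of the observation
in \cite{LX} that networks closer to synchrony have longer correlations.

Several questions remain open. The theorems concern the long-lived state reached
from asynchronous initial data, and they do not assert that the invariant
measure is concentrated on it. They do not cover kicks of several levels, or
recipients drawn without replacement. Finally, Theorem \ref{unstable} proves
that the asynchronous state is lost, but it does not describe the activity that
follows.

\appendix
\section{Proof of Lemma \ref{green}}

Let $\cL^0$ be $\cL$ with both rates replaced by $\kappa=dM^2$, and let
$G^0_s=(s-\cL^0)^{-1}$. First let $|s|\ge1$ and $|\arg s|\le3\pi/4$. Let $\zeta$
be the root of $\kappa(\zeta+\zeta^{-1}-2)=s$ with $|\zeta|<1$, and put
$\mathsf w=\kappa(\zeta^{-1}-\zeta)$, so that $\mathsf w^2=s(s+4\kappa)$. The
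method of images gives
\begin{equation}\label{images}
G^0_s(y,y')=\frac{\zeta^{|y-y'|}+\zeta^{y+y'+1}-\zeta^{2D-y-y'}-\zeta^{2D+1-|y-y'|}}
{\mathsf w\,(1+\zeta^{2D+1})}.
\end{equation}
The root is a continuous function of $s/\kappa$. It satisfies
$1-\zeta\sim\sqrt{s/\kappa}$ at zero and $\zeta\to0$ at infinity. Hence
\[
|1-\zeta|\asymp1-|\zeta|\asymp\sigma,\qquad|\mathsf w|\asymp|s|/\sigma,\qquad
|1+\zeta^{2D+1}|\ge c .
\]
Every exponent in the numerator of \eqref{images} is at least $|y-y'|$. A
difference in $y'$ gains a factor $|1-\zeta|$, except for the single term at
$y'=0$. The formula also vanishes at $y'=D$. Summing geometric series, we get
\begin{equation}\label{G0}
\|G^0_s\|_s\le\frac C{|s|},\qquad
\|\partial G_s^0\|_s\le\frac{C\sigma}{|s|}\le\frac C{M|s|^{1/2}},\qquad
|G^0_s(y,D-1)|\le\frac{C\sigma^2|s|^{-1}}{(1+\sigma(D-1-y))^2}.
\end{equation}

The operator $\mathcal V=\cL-\cL^0$ is a first order difference operator. Its
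coefficients are $O(M)$ and have increments $O(1)$. Summation by parts gives
\[
\|G^0_s\mathcal V\|_s\le CM\|\partial G^0_s\|_s+C\|G^0_s\|_s\le C|s|^{-1/2}.
\]
So there is a constant $s_0$ such that, for $|s|\ge s_0$,
\[
G_s=\mathcal AG^0_s,\qquad\mathcal A=(I-G^0_s\mathcal V)^{-1},\qquad
\|\mathcal A-I\|_s\le C|s|^{-1/2}.
\]
For such $s$, part (a) follows from \eqref{G0}. The last bound in \eqref{G0} and
the submultiplicativity of the weight give
\[
|G_s(0,D-1)|\le C\sigma^2|s|^{-1}(M\sigma)^{-2}=CM^{-2}|s|^{-1}.
\]
By \eqref{U}, $U_s(D)=\alpha(D)G_s(0,D-1)$. Also
$U_s(M)-U_s(D)=s\sum_{y\ge M}G_s(0,y)$, which is $O((M\sigma)^{-2})$ by (a). This
proves (b).

For (c), we have
$\max_y|(G_s-G_s^0)(0,y)|\le\|\partial(G_s-G_s^0)\|_s\le C/(M|s|)$. In the stated
limit, $\mathsf w\sim2\sqrt{\kappa s}$, $\zeta^D\to0$, and
$\log\zeta\sim-\sqrt{s/\kappa}$. Since $\re\sqrt s\ge c|s|^{1/2}$, we get
$\zeta^y-e^{-y\sqrt{s/\kappa}}\to0$ uniformly in $y$. Now \eqref{images} gives
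(c).

It remains to treat $|s|\le s_0$. Let $t_y$ be the mean time that the walk needs
to go from $y$ to $y+1$. Then $\alpha(y+1)t_y=1+\beta(y)t_{y-1}$, with
$t_{-1}=0$. So $t_y\le C/M$, and the mean lifetime is at most $C$ from every
starting point. By the Markov property, the survival probability is at most
$Ce^{-c_0t}$ for some $c_0>0$. The weight in $\|\cdot\|_s$ is bounded when
$|s|\le s_0$. Hence $\|G_s\|_s\le C$ for $|s|\le s_0$ and $\re s\ge-c_0/2$. The
identity $G_s=G_{s_0}+(s_0-s)G_sG_{s_0}$ then gives $\|\partial G_s\|_s\le C/M$.
In this range, (b) follows from (a) and the definition of $U_s$. Finally, choose
$c$ so small that $\Omega_c$ is covered by the two regions considered. \qed

\end{document}
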